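# The Cost of a Corner for $k$-Step Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Let the spectrum of an iteration operator lie in a fixed compact set $U\not\ni1$ whose complement is simply connected and has a piecewise analytic boundary without zero angles. We show that the best convergence factor of a stationary $k$-step method is $\kappa(U)(1+\Lambda(U)k^{-2}+o(k^{-2}))$ as $k\to\infty$. Here $\kappa(U)$ is the best factor with unlimited storage, and $\Lambda(U)$ is an explicit sum over the corners of $U$. Euler methods attain this expansion. The proof rests on the exact solution of an extremal problem of Beurling–Selberg type for entire functions which map a half-plane into a sector.

*Subject Classifications:* AMS: 65F10, 30C10, 30D15, 41A44.

**Contents**

1. Introduction
2. Background Material and the Main Result
3. An Extremal Problem for a Sector
4. The Extremal Function
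5. The Lower Bound
6. Construction of Asymptotically Optimal Euler Methods
7. Examples

## §1. Introduction

Let a nonsingular linear system be given in the fixed point form $\mathbf x=T\mathbf x+\mathbf c$. A stationary $k$-step method for its solution is

$$\mathbf y_m=\mu_0(T\mathbf y_{m-1}+\mathbf c)+\mu_1\mathbf y_{m-1}+\dots+\mu_k\mathbf y_{m-k},\tag{1.1}$$

with complex parameters satisfying $\mu_0\ne0$ and $\mu_0+\dots+\mu_k=1$. Following Niethammer and Varga [10], we describe the method by

$$\tilde p(\phi)=\frac1{p(\phi)}=\frac{1-\mu_1\phi-\dots-\mu_k\phi^k}{\mu_0\phi}.$$

The nonzero characteristic roots of (1.1) belonging to an eigenvalue $\tau$ of $T$ are the reciprocals of the solutions of $\tilde p(\phi)=\tau$. If the spectrum is only known to lie in a compact set $U$, the guaranteed convergence factor and its best value are therefore

$$\rho(U,p):=\max\{1/|\phi|:\tilde p(\phi)\in U\},\qquad \kappa_k(U):=\inf_{\mu_0,\dots,\mu_k}\rho(U,p).$$

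Suppose that $U$ has more than one point, that $1\notin U$, and that $\overline{\mathbb C}\setminus U$ is simply connected. Let $\Psi$ map the unit disk conformally onto $\overline{\mathbb C}\setminus U$, with

$$\Psi(0)=\infty,\qquad \Psi(\kappa)=1,\qquad 0<\kappa<1.\tag{1.2}$$

The number $\kappa=\kappa(U)$ is the optimal factor among general Euler methods [10], and also among semiiterative methods [4]. The optimal Euler method generally needs all previous iterates. This happens for the last two examples of [10], a cross and a rectangle, where one has to settle for a method with fewer steps. We are led to the following

**Question.** How much of the optimal convergence factor is lost by keeping only $k$ iterates, and which features of $U$ determine the loss?

The classical case $k=2$ amounts to fitting an ellipse (Manteuffel [8]). For larger $k$, Manteuffel, Starke and Varga [9] compute near-best parameters numerically. Gutknecht [6] treats a wider class of recurrences. Cowal, Marshall and Pollock [3] study $k$-step recurrences whose regions have cusps. We have not found in the literature an asymptotic formula for $\kappa_k(U)-\kappa(U)$ for any polygon.

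The closest work in function theory concerns polynomials with restricted range. Andrievskii and Ruscheweyh [1] proved that each univalent function $f$ in the disk admits univalent polynomials $P_n$ of degree at most $n$ with $f((1-c/n)\,\cdot)\prec P_n\prec f$. This is a loss of order $1/n$. Exact results are known for special domains, beginning with Fejér's factor $\cos(\pi/(n+2))$ for the half-plane [5]; see also [2].

We answer the Question, for fixed $U$ and $k\to\infty$, when the boundary is piecewise analytic. Let the corners be $\Psi(\phi_j)$, with angles $\lambda_j\pi\in(0,2\pi]$ measured outside $U$. We prove that

$$\kappa_k(U)=\kappa\Big(1+\frac{\Lambda(U)}{k^2}+o(k^{-2})\Big),\qquad \Lambda(U):=\sum_j\gamma(\lambda_j)\,\frac{1-\kappa^2}{|\phi_j-\kappa|^2},\tag{1.3}$$

where

$$\gamma(\lambda):=\frac{\pi^2}{12}\cdot\begin{cases}(1-\lambda)(2-\lambda),&0<\lambda\le1,\\[2pt] (\lambda-1)(2-\lambda)(3-\lambda)/\lambda,&1\le\lambda\le2.\end{cases}\tag{1.4}$$

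Thus each corner has a cost that depends only on its angle, and the costs are added with Poisson weights. Smooth arcs and tips of slits contribute nothing at this order. A convex right angle of $U$ costs $\pi^2/48$, and a reentrant one costs three times as much. For a convex polygon, simply truncating the Laurent series of $\Psi$ loses at least $c/k$, so it does not give even the right order.

The paper is organized as follows. The main theorem is stated in §2. Magnifying a corner at the scale $1/k$ of the variable $\phi$ leads to an extremal problem for entire functions, as in Bernstein's work on the approximation of $|x|$. This problem is bounded from below in §3 and solved in §4. There we borrow from the Beurling–Selberg theory of one-sided approximation (see Vaaler [12]) the idea of pairing a positive quadrature with double interpolation at its nodes. The new difficulty is that the constraint is a sector, which is not convex when $1<\lambda<2$. The two halves of (1.3) are proved in §5 and §6. In §7 we treat the cross, the rectangle and truncation.

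## §2. Background Material and the Main Result

We write $D_\eta=\{|\phi|<\eta\}$, $D=D_1$, and $H$ for the open upper half-plane. For $z=x+iy$ we put $y_-=\max(-y,0)$. Powers of points of $\overline H$ are formed with arguments in $[0,\pi]$, and

$$\Sigma_\lambda:=\{z^\lambda:z\in H\}.$$

The letters $c,C$ denote positive constants independent of $k$.

**Definition 1.** A set $U$ as in (1.2) is *piecewise analytic* if $\Psi$ extends continuously to the unit circle and there are points $\phi_j=e^{i\theta_j}$, $1\le j\le J$, such that

a) each closed arc between consecutive points $\phi_j$ is mapped one-to-one onto a regular analytic arc, analytic also at its ends;

b) the two arcs meeting at $v_j=\Psi(\phi_j)$ form an angle $\lambda_j\pi$, measured in the complement of $U$, with $0<\lambda_j\le2$.

Slits are allowed, so the $v_j$ need not be distinct. Put $f(\theta)=\Psi(e^{i\theta})$ for $\theta\in\overline H$. By reflection, $f$ is holomorphic with $f'\ne0$ at all points of $\overline H$ other than the $\theta_j$ modulo $2\pi$. By Lehman's theorem on analytic corners [7], there are constants $c_j\neq0$ such that, for every $r\ge0$,

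$$\frac{d^r}{dt^r}\big(f(\theta_j+t)-v_j-c_jt^{\lambda_j}\big)=o(|t|^{\lambda_j-r})\qquad(t\to0,\ t\in\overline H).\tag{2.1}$$

In particular,

$$|f(\theta)-v_j|\le C|\theta-\theta_j|^{\lambda_j}\qquad(0\le\operatorname{Im}\theta\le1).\tag{2.2}$$

The definition of $\kappa_k(U)$ does not require univalence, whereas the Euler methods of [10] do. Let $\kappa_k^E(U)$ be the infimum of $1/\eta$ over all $\eta>1$ and all $k$-step methods for which $\tilde p$ is univalent in $D_\eta$ and omits $U$ there. Then $\kappa_k(U)\le\kappa_k^E(U)$.

**Theorem 1.** *If $U$ is piecewise analytic, then, with $\Lambda(U)$ as in (1.3),*

$$\lim_{k\to\infty}k^2\log\frac{\kappa_k(U)}{\kappa(U)}=\lim_{k\to\infty}k^2\log\frac{\kappa_k^E(U)}{\kappa(U)}=\Lambda(U).$$

*If $U$ is also symmetric about the real axis, the same limit is attained by Euler methods with real parameters.*

No uniformity in $U$ is asserted. In particular, the theorem does not cover sets that approach the point $1$ as $k$ grows.

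## §3. An Extremal Problem for a Sector

**Definition 2.** For $0<\lambda\le2$, the class $\mathcal W_\lambda$ consists of the functions

$$W(z)=z+\int_{\mathbb R}\frac{d\nu(t)}{t-z}\qquad(z\in H),$$

with $\nu\ge0$ a finite measure, for which $W^\lambda$ extends to an entire function $F$ satisfying

$$|F(z)|\le C(1+|z|)^\lambda e^{2\pi y_-}\qquad(z\in\mathbb C).\tag{3.1}$$

We call $\|\nu\|=\nu(\mathbb R)$ the *mass* of $W$.

**Theorem 2.** *The least mass in $\mathcal W_\lambda$ is $M(\lambda):=\gamma(\lambda)/(2\pi^2)$.*

For $\lambda=1,2$ the function $W(z)=z$ settles this. Otherwise we write

$$\lambda=\iota+2b,\quad \iota\in\{0,1\},\quad 0<b<\tfrac12,\qquad A:=\frac{b(1-b)(1-2b)}6=\lambda M(\lambda).$$

Stirling's series [11, §5.11] gives, as $z\to\infty$ in $|\arg z|\le3\pi/4$,

$$R(z):=z^\iota\frac{\Gamma(z+b)}{\Gamma(z+1-b)}=z^{\lambda-1}\big(1-Az^{-2}+O(z^{-4})\big).\tag{3.2}$$

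Both parts of the proof use the entire function

$$G(z):=R(z)\big(1-e^{2\pi i(z+b)}\big)=\frac{-2\pi i\,z^\iota e^{i\pi(z+b)}}{\Gamma(1-b+z)\Gamma(1-b-z)}.\tag{3.3}$$

It has the symmetry

$$\overline{G(-\bar z)}=-e^{-i\pi\lambda}G(z).\tag{3.4}$$

Its zeros are simple. They are $\xi_{\pm n}=\pm(n-b)$ for $n\ge1$, together with $\xi_0=0$ if $\iota=1$.

**Proof of the lower bound in Theorem 2.** For $0<s<1$, the function $W(sz)/s$ has mass $s^{-2}\|\nu\|$. Since we may let $s\to1$ at the end, we can assume that (3.1) holds with a smaller number in place of $2\pi$. Note that $F(\mathbb R)\subset\overline{\Sigma}_\lambda$.

*Step 1: choice of nodes.* We find distinct real numbers $x_n$, with $|x_n|\ge|\xi_n|$ and $x_n=\xi_n$ for all but finitely many $n$, such that

$$\tilde G(z):=G(z)\prod_n\frac{z-x_n}{z-\xi_n}\quad\text{satisfies}\quad \operatorname{Im}\frac{F(x_n)}{i\tilde G'(x_n)}\ge0\quad\text{for all }n.\tag{3.5}$$

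If $\lambda<1$, take $x_n=\xi_n$. By (3.3) and (3.4), $iG'(\xi_n)$ is positive for $n>0$ and is a positive multiple of $e^{i\pi(\lambda-1)}$ for $n<0$. Hence (3.5) follows from $F(\xi_n)\in\overline\Sigma_\lambda$.

Now let $1<\lambda<2$. The intervals $I_n=[n-b,n+b]$, $n\in\mathbb Z$, are disjoint, and $\xi_n$ is the point of $I_n$ nearest to $0$. We choose $x_n\in I_n$. The function $ie^{-i\pi(z+b)}G(z)$ is real on $\mathbb R$, and its derivative at $\xi_n$ has sign $(-1)^n$. Moving finitely many zeros within their intervals preserves these signs. Thus $i\tilde G'(x_n)$ is a positive multiple of $e^{i\pi(x_n-n+b)}$.

If $F$ has a zero in $I_n$, that zero serves as $x_n$. Otherwise, with $\arg F\in[0,\lambda\pi]$, the function

$$\arg F(x)-\pi(x-n+b)$$

is continuous on $I_n$. It is at least $0$ at the left end and at most $\pi$ at the right end. It therefore takes a value in $[0,\pi]$ at some point $x_n$, as (3.5) requires.

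Finally, the functions $F(x+\cdot)/|x|^\lambda$, $|x|\ge1$, are locally bounded in $\mathbb C$. In $H$ they tend to $1$ as $x\to+\infty$ and to $e^{i\pi\lambda}$ as $x\to-\infty$. By Vitali's theorem the same limits hold at $0$. So we can take $x_n=\xi_n$ for large $|n|$.

*Step 2: positivity.* Put

$$\Phi=F/\tilde G,\qquad Q(z)=\Phi(z)+\overline{\Phi(\bar z)}-z.$$

The function $Q$ is meromorphic and real on $\mathbb R$. Its poles are simple and lie among the $x_n$, and its residues are nonpositive by (3.5). Hence $\liminf\operatorname{Im}Q\ge0$ as any real point is approached from $H$.

On the circles $|z|=l+\frac12-b$, with $l$ a large integer, (3.2)–(3.4) give $|\tilde G(z)|\ge c|z|^{\lambda-1}e^{2\pi y_-}$. So $Q=O(|z|)$ on these circles.

Set

$$d=\sum_n(x_n-\xi_n),\qquad \Delta=\tfrac12\sum_n(x_n^2-\xi_n^2)\ge0.$$

For $z=iy$ with $y\to+\infty$ we have

$$F(z)=z^\lambda\Big(1-\frac{\lambda\|\nu\|+o(1)}{z^2}\Big),\qquad \frac{G(z)}{\tilde G(z)}=1+\frac dz+\frac{\Delta+d^2/2}{z^2}+O(z^{-3}).$$

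Also, $\Phi(-iy)$ is exponentially small because of our initial reduction. With (3.2) this gives

$$Q(iy)=d+\frac{i}{y}\Big(\lambda\|\nu\|-A-\Delta-\frac{d^2}2+o(1)\Big).\tag{3.6}$$

In particular, $\operatorname{Im}Q$ is bounded below on the positive imaginary axis. The Phragmén–Lindelöf principle, applied in each of the two upper quadrants, shows that $\operatorname{Im}Q$ is bounded below in $H$. Applied once more in $H$, it gives $\operatorname{Im}Q\ge0$. Now (3.6) yields $\lambda\|\nu\|\ge A$. $\square$

## §4. The Extremal Function

Still assuming $\lambda\ne1,2$, we define the entire function

$$F_\lambda(z):=zG(z)+\frac i{2\pi}\big(zG'(z)-(\lambda-1)G(z)\big).\tag{4.1}$$

Inserting (3.3), and writing $\psi=\Gamma'/\Gamma$, we obtain

$$F_\lambda(z)=zR(z)\Big(1+\frac{\ell(z)}\pi e^{i\pi(z+b)}\sin\pi(z+b)\Big),\tag{4.2}$$

where

$$\ell(z):=\frac{R'(z)}{R(z)}-\frac{\lambda-1}z=\frac{1-2b}z+\psi(z+b)-\psi(z+1-b).$$

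From (4.2) and (3.4),

$$F_{\lambda+1}=zF_\lambda\quad(0<\lambda<1),\qquad \overline{F_\lambda(-\bar z)}=e^{-i\pi\lambda}F_\lambda(z).\tag{4.3}$$

By (3.2), $\ell(z)=2Az^{-3}+O(z^{-5})$ for $|\arg z|\le2\pi/3$. It follows that $F_\lambda$ satisfies (3.1). It also follows that, as $z\to\infty$ in the closed first quadrant,

$$\begin{aligned}F_\lambda(z)&=z^\lambda\Big(1-\frac A{z^2}+\frac{iA}{\pi z^3}\big(1-e^{2\pi i(z+b)}\big)+O(z^{-4})\Big),\\ F_\lambda'(z)&=\lambda z^{\lambda-1}\big(1+O(z^{-2})\big),\qquad F_\lambda''(z)=O(z^{\lambda-2}).\end{aligned}\tag{4.4}$$

The second quadrant is covered by (4.3).

We shall use the following observation twice.

$(*)$ *Let $0<\lambda<2$. If $F$ is entire, $F(z)/z^\lambda\to1$ as $z\to\infty$ in $\overline H$, and $F(\mathbb R)\subset\overline\Sigma_\lambda\setminus\{0\}$, then $F(H)\subset\Sigma_\lambda$.*

Indeed, $\arg F$ changes by $-\lambda\pi+o(1)$ along the diameter of a large half-disk, and by $\lambda\pi+o(1)$ along its arc. So $F$ has no zeros in $H$. Then $\arg F$ is a bounded nonconstant harmonic function with boundary values in $[0,\lambda\pi]$, which proves $(*)$.

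**Lemma 3.** *$F_\lambda(H)\subset\Sigma_\lambda$, and $0\le\arg F_\lambda(x)<\pi b$ for $x>0$.*

**Proof.** For $x>0$, Gauss's integral for $\psi$ gives

$$\psi(x+1-b)-\psi(x+b)=\int_0^\infty e^{-xt}\,\frac{\sinh((1-2b)t/2)}{\sinh(t/2)}\,dt.$$

The quotient is at most $1-2b$, by convexity of $\sinh$. It also equals $e^{-bt}(1-e^{-(1-2b)t})/(1-e^{-t})$, which is at least $(1-2b)e^{-bt}$ by concavity of $1-e^{-t}$. Therefore

$$0\le\ell(x)\le\frac{b(1-2b)}{x(x+b)}.$$

Let $\zeta$ be the last factor in (4.2) at $z=x$. Then

$$\operatorname{Im}\zeta=\frac{\ell(x)}\pi\sin^2\pi(x+b)\ge0,$$

$$\operatorname{Im}(e^{-i\pi b}\zeta)=-\sin\pi b+\frac{\ell(x)}\pi\sin\pi(x+b)\sin\pi x\le-\sin\pi b+\pi b(1-2b)<0.$$

Since $xR(x)>0$, we conclude that $F_\lambda(x)\neq0$ and that the second assertion holds.

For $\lambda<1$ we have $F_\lambda(0)=(1-\lambda)e^{i\pi b}/\Gamma(1-b)^2\ne0$. The first assertion then follows from (4.3) and $(*)$. For $\lambda>1$ it follows from $F_\lambda=zF_{\lambda-1}$. $\square$

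By Lemma 3, $W=F_\lambda^{1/\lambda}$ maps $H$ into $H$. By (4.4),

$$W(iy)=iy+iM(\lambda)/y+O(y^{-2}).$$

Nevanlinna's representation of self-maps of $H$ shows that $W\in\mathcal W_\lambda$, with mass $M(\lambda)$. This completes the proof of Theorem 2.

To obtain Euler methods we also need the boundary curve to be simple.

**Lemma 4.** *On $\mathbb R$, the function $F_\lambda$ is injective and $F_\lambda'\ne0$.*

**Proof.** First let $\lambda<1$, and put $w(t)=(2\sin t)^{-\lambda}$. Cauchy's beta integral [11, §5.12] gives

$$G(z)=\frac{-2ie^{i\pi b}}{\Gamma(1-\lambda)}\int_0^\pi w(t)e^{2izt}\,dt.$$

Insert this in (4.1), write $2ize^{2izt}=\partial_t(e^{2izt}-1)$, and integrate by parts. The result is

$$F_\lambda(z)=F_\lambda(0)+\frac{\lambda e^{i\pi b}}{\pi\Gamma(1-\lambda)}\int_0^\pi\frac{1-e^{2izt}}t\,u(t)\,dt,\tag{4.5}$$

where

$$u(t)=t\,q(\pi-t)\,w(t),\qquad q(s)=1-s\cot s.$$

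Up to scaling, $t\,q(\pi-t)$ is the function $\hat J$ of Vaaler [12].

We claim that the positive integrable function $u$ decreases strictly on $(0,\pi)$. The Taylor series of $q$ starts with $s^2/3$ and has nonnegative coefficients, so $q'(s)/q(s)\ge2/s$. For $t\ge\pi/2$ and $s=\pi-t$ this gives

$$\frac{u'(t)}{u(t)}\le\frac1t-\frac2s+\lambda\cot s<0.$$

For $t\le\pi/2$ the factor $w$ decreases. So does $t\,q(\pi-t)=\pi-(\pi-t)q(t)$, whose derivative is at most $q(t)(1-2(\pi-t)/t)<0$. This proves the claim.

Let $P(x)=\operatorname{Re}(e^{-i\pi b}F_\lambda(x))$. This function is even, and $P(0)>0$. By (4.5), $P'(x)$ is a positive multiple of $\int_0^\pi u(t)\sin2xt\,dt$. Since $u$ decreases, $P'(x)>0$ for $x>0$. Also $F_\lambda'(0)\ne0$ by (4.5). Hence $F_\lambda'\ne0$ on $\mathbb R$, and $F_\lambda(x)=F_\lambda(x')$ forces $x'=\pm x$. Lemma 3 and (4.3) exclude $x'=-x\ne0$.

For $F_{\lambda+1}$ it suffices to note that $\operatorname{Re}(e^{-i\pi b}F_{\lambda+1}(x))=xP(x)$ has a positive derivative. $\square$

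The curve $F_\lambda(\mathbb R)$ touches the sides of the sector at the points corresponding to the $\xi_n$. The next lemma moves it slightly inward.

**Lemma 5.** *Let $0<\lambda\le2$ and $0<\delta<1$. There are a function $W$, holomorphic on $\overline H$ with $W(-\bar z)=-\overline{W(z)}$, and a number $M'\le M(\lambda)+\delta$, with the following properties.*

(a) *$W(\overline H)\subset H$, and $W^\lambda$ extends to an entire function which is $O((1+|z|)^\lambda e^{(2\pi+\delta)y_-})$.*

(b) *With constants $\alpha_\pm,\beta_\pm$, as $z\to\infty$ in $\overline H$ with $\pm x\ge0$,*

$$W(z)=z-\frac{M'}z+\frac{\alpha_\pm+\beta_\pm e^{2\pi iz}}{z^2}+O(z^{-3}).$$

(c) *$\operatorname{Im}W(x)\ge c(1+|x|)^{-2}$ on $\mathbb R$, and $\int_{\mathbb R}\operatorname{Im}W(x)\,dx=\pi M'$.*

(d) *On $\mathbb R$, the function $W$ is injective and $W'\ne0$.*

**Proof.** Let $K(z)=i\int_0^\delta(1-t/\delta)^2e^{izt}\,dt$. Then $K(-\bar z)=-\overline{K(z)}$, and

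$$\operatorname{Im}K(x)=\frac2{\delta x^2}\Big(1-\frac{\sin\delta x}{\delta x}\Big)>0.$$

In $\overline H$ we have

$$K(z)=-\frac1z+\frac{2i}{\delta z^2}+O(z^{-3}),\qquad K'(z)=O(z^{-2}).$$

Let $\varepsilon\in(0,\delta]$ be small, and put $M'=M(\lambda)+\varepsilon$. The integral in (c) follows from (b) by Cauchy's theorem, so we check only the other properties. For $\lambda=1,2$ they hold for $W=z+\varepsilon K$.

For other $\lambda$, put $F=F_\lambda+\varepsilon F_\lambda'K$. It has the symmetry in (4.3) and the growth required in (a). By (4.4),

$$F_\lambda'K=\lambda z^\lambda\big(-z^{-2}+2i\delta^{-1}z^{-3}+O(z^{-4})\big).$$

Since $\operatorname{Im}F_\lambda(x)\ge0$ for $x>0$, there is an $X$ independent of $\varepsilon$ such that

$$F(x)\in\Sigma_\lambda,\qquad \operatorname{Im}F(x)\ge\varepsilon\lambda\delta^{-1}x^{\lambda-3}\qquad(x\ge X).$$

The range $x\le-X$ is symmetric. On $[-X,X]$, because $F_\lambda'\ne0$, we have

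$$F(x)=F_\lambda\big(x+\varepsilon K(x)+O(\varepsilon^2)\big)\in F_\lambda(H)\subset\Sigma_\lambda$$

for small $\varepsilon$. By $(*)$, $F(\overline H)\subset\Sigma_\lambda$. Hence $W=F^{1/\lambda}$ satisfies (a), (b) and (c).

As $\varepsilon\to0$, $F$ tends to $F_\lambda$ in $C^1$ on compact intervals. As $|x|\to\infty$, both $F(x)/x^\lambda$ and $F'(x)/(\lambda x^{\lambda-1})$ tend to $1$, uniformly in $\varepsilon$. So (d) follows from Lemma 4 when $\varepsilon$ is small. $\square$

## §5. The Lower Bound

Let $\mathcal L_k$ be the set of Laurent polynomials $\sum_{n=-1}^{k-1}b_n\phi^n$ with $b_{-1}\ne0$. The functions $\tilde p$ of $k$-step methods are exactly the members of $\mathcal L_k$ with $\tilde p(1)=1$.

**Lemma 6.** *If $U$ is piecewise analytic, then $L:=\liminf k^2\log(\kappa_k(U)/\kappa)\ge\Lambda(U)$.*

**Proof.** Consider a method with $r=\rho(U,p)<1$. Then $g(\phi)=\tilde p(\phi/r)$ lies in $\mathcal L_k$, omits $U$ in $D$, and satisfies $g(r)=1$. The self-map $\Psi^{-1}\circ g$ of $D$ has only one zero, a simple one at $0$. By Schwarz's lemma,

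$$g(\phi)=\Psi(\phi e^{-h(\phi)}),\qquad \operatorname{Re}h\ge0,\qquad h(r)=\log(r/\kappa).\tag{5.1}$$

In particular $r\ge\kappa$. Let $\sigma$ be the Herglotz measure of $h$. Then $g(e^{i\theta})=f(\Theta(\theta))$ for $\theta\in H$, where

$$\Theta(\theta)=\theta+a+\int\cot\frac{s-\theta}2\,d\sigma(s),\quad a\in\mathbb R,\qquad \log\frac r\kappa=\int\frac{1-r^2}{|e^{is}-r|^2}\,d\sigma(s).\tag{5.2}$$

We may assume $L<\infty$. Along a subsequence, choose methods with $k^2\log(r/\kappa)\to L$, and put $N=k/2\pi$. Then $r\to\kappa$ and $\|\sigma\|=O(N^{-2})$. Since $h(r)$ is real, also $a=O(N^{-2})$. Passing to a further subsequence, we may assume that $2N^2\sigma$ converges weakly on the circle to a measure $\sigma^*$. Then

$$L=2\pi^2\int\frac{1-\kappa^2}{|e^{is}-\kappa|^2}\,d\sigma^*(s).$$

It remains to show that $\sigma^*(\{\theta_j\})\ge M(\lambda_j)$ for each $j$.

Fix $j$, write $\lambda=\lambda_j$, and take $|s-\theta_j|\le\pi$ in (5.2). Locally uniformly in $H$,

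$$N\big(\Theta(\theta_j+z/N)-\theta_j\big)=z+\int\frac{2N^2\,d\sigma(s)}{N(s-\theta_j)-z}+O(N^{-1}).$$

Along a subsequence, this converges to a function $W(z)=z+\int d\nu(t)/(t-z)$ with $\|\nu\|\le\sigma^*(\{\theta_j\})$. By (2.1), the entire functions

$$E_k(z):=c_j^{-1}N^\lambda\big(g(\phi_je^{iz/N})-v_j\big)$$

converge to $W^\lambda$ in $H$.

We now bound $E_k$ below the line $y=1$. For $\operatorname{Im}\theta=1/N$, (5.2) gives $\Theta(\theta)-\theta=O(1/N)$. Put $\varrho=e^{-1/N}$, so that $\varrho^k=e^{-2\pi}$. By (2.2), the function

$$\big(g(\phi)-v_j\big)\,\phi^{-k}\,\big(1-\varrho^2\phi_j/\phi\big)^{-\lambda}$$

is bounded by $C$ on $|\phi|=\varrho$. It is holomorphic in $|\phi|\ge\varrho$, including $\infty$, so the bound holds there too. Since $|1-e^{-w}|\le|w|$ for $\operatorname{Re}w\ge0$, we obtain

$$|E_k(z)|\le C\,|2+iz|^\lambda e^{-2\pi y}\qquad(y\le1).$$

By Vitali's theorem, $W^\lambda$ extends to an entire function with the same bound. For $y\ge1$ we have $|W(z)|\le|z|+\|\nu\|$. Thus $W\in\mathcal W_\lambda$, and Theorem 2 gives $\|\nu\|\ge M(\lambda)$. $\square$

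## §6. Construction of Asymptotically Optimal Euler Methods

The construction has two stages. We first round each corner with a scaled copy of the function in Lemma 5, and then remove the high frequencies with a smooth filter.

Fix $\delta\in(0,1)$; constants may now depend on $\delta$. Let $W_j$ and $M_j$ be the function and the number given by Lemma 5 for $\lambda_j$. Put $N=k/(2\pi+3\delta)$ and $C_j(z)=W_j(z)-z$. For $\theta\in\overline H$ define

$$\Theta_0(\theta):=\theta+\frac{i\delta}{N^2}+\frac1N\sum_{j=1}^J\sum_{l\in\mathbb Z}C_j\big(N(\theta-\theta_j+2\pi l)\big),\tag{6.1}$$

where the inner sum is taken symmetrically. By Lemma 5(b), for $t\in\overline H$ with $|\operatorname{Re}t|\le3\pi/2$,

$$\frac1N\sum_{l\ne0}C_j\big(N(t+2\pi l)\big)=-\frac{M_j}{N^2}\Big(\frac12\cot\frac t2-\frac1t\Big)+O(N^{-3}).\tag{6.2}$$

Hence $\Theta_0(\theta)-\theta$ is holomorphic in $H$, and it is continuous, $2\pi$-periodic and $O(1/N)$ on $\overline H$.

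For real $\theta$, let $d=d(\theta)$ be the distance to the nearest $\theta_j$ modulo $2\pi$. Lemma 5(c) gives

$$\operatorname{Im}\Theta_0(\theta)\ge c\Big(\frac1{N(1+Nd)^2}+\frac1{N^2}\Big),\tag{6.3}$$

and, in the sense of weak convergence on the circle,

$$N^2\operatorname{Im}\Theta_0(\theta)\,d\theta\ \longrightarrow\ \delta\,d\theta+\pi\sum_jM_j\,[\theta_j],\tag{6.4}$$

where $[\theta_j]$ is the unit point mass at $\theta_j$.

By (6.3) and the maximum principle, $\Theta_0(\overline H)\subset H$. As a function of $\phi=e^{i\theta}$, the composition $f\circ\Theta_0$ is therefore holomorphic in $D$ apart from a simple pole at $0$.

Choose a smooth real even function $\chi$ which equals $1$ on $[-2\pi-2\delta,2\pi+2\delta]$ and vanishes outside $(-2\pi-3\delta,2\pi+3\delta)$. Let $V$ be the Schwartz function with $\int V(t)e^{-i\omega t}dt=\chi(\omega)$, and put $V_N(t)=NV(Nt)$. Convolution with $V_N$ on $\mathbb R$ multiplies $e^{in\theta}$ by $\chi(n/N)$. Hence

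$$g(e^{i\theta}):=Z(\theta):=\big(V_N*(f\circ\Theta_0)\big)(\theta)\tag{6.5}$$

defines an element $g\in\mathcal L_k$ for large $k$.

**Lemma 7.** *For large $k$ there is a smooth injective map $\Theta:\mathbb R\to H$ with $Z=f\circ\Theta$, such that $\Theta(\theta)-\theta$ is $2\pi$-periodic and $O(1/N)$, and*

$$\operatorname{Im}\Theta=(1+o(1))\operatorname{Im}\Theta_0\quad\text{uniformly on }\mathbb R.$$

**Proof.** *Step 1: near a corner.* Let $\lambda=\lambda_j$. By (6.1) and (6.2), locally uniformly in $x\in\mathbb R$,

$$N\big(\Theta_0(\theta_j+x/N)-\theta_j\big)\to W_j(x).$$

By (2.1) and (2.2), the functions $c_j^{-1}N^\lambda(f(\Theta_0(\theta_j+x/N))-v_j)$ tend to $W_j(x)^\lambda$ and are bounded by $C(1+|x|)^\lambda$ on $\mathbb R$. Dominated convergence gives

$$c_j^{-1}N^\lambda\big(Z(\theta_j+x/N)-v_j\big)\to V*W_j^\lambda=W_j^\lambda$$

in $C^1$ on compact intervals. The equality holds by Lemma 5(a) and the Paley–Wiener–Schwartz theorem.

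The maps $w\mapsto c_j^{-1}N^\lambda(f(\theta_j+w/N)-v_j)$ converge locally uniformly in $H$ to the univalent map $w^\lambda$. They therefore have inverse branches that converge on compact subsets of $\Sigma_\lambda$. For fixed $X$, the set $W_j([-X,X])$ is compact in $H$. So, for large $k$, we can solve $Z=f(\Theta)$ on $|\theta-\theta_j|\le X/N$, with

$$N\big(\Theta(\theta_j+x/N)-\theta_j\big)\to W_j(x)\quad\text{in }C^1[-X,X].\tag{6.6}$$

*Step 2: away from the corners.* Fix a real $\theta$ with $Nd\ge X_0$, where $X_0$ is a large constant. Let $\theta_j$ be the nearest corner, so that $d=|\theta-\theta_j|\le\pi$, and let $\lambda=\lambda_j$. By (2.1), on the half-disk $\{\zeta\in\overline H:|\zeta-\theta|\le3d/4\}$,

$$|f'|\ge cd^{\lambda-1},\qquad |f^{(r)}|\le Cd^{\lambda-r}\quad(1\le r\le5).\tag{6.7}$$

Put $E=N^{-4}d^{-3}+N^{-3}$. For real $s$ with $|s-\theta|\le d/2$, Lemma 5(b) and (6.2) give $\Theta_0(s)-s=O(N^{-2}d^{-1})$. More precisely,

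$$\Theta_0(s)-s=a_0(s)+a_1(s)e^{2\pi iN(s-\theta_j)}+O(E),$$

where, with the constants of $W_j$ for the sign of $\theta-\theta_j$,

$$a_0(s)=\frac1{N^2}\Big(i\delta-\sum_{n=1}^J\frac{M_n}2\cot\frac{s-\theta_n}2\Big)+\frac{\alpha_\pm}{N^3(s-\theta_j)^2},\qquad a_1(s)=\frac{\beta_\pm}{N^3(s-\theta_j)^2}.$$

Taylor's formula and (6.7) yield

$$f(\Theta_0(s))=v_j+B_0(s)+B_1(s)e^{2\pi iN(s-\theta_j)}+O(d^{\lambda-1}E),$$

with $B_0=f-v_j+f'a_0$ and $B_1=f'a_1$. The $r$-th derivatives of $B_0$ and $B_1$ are $O(d^{\lambda-r})$ for $0\le r\le4$.

In the main term, replace $B_0$ and $B_1$ by their cubic Taylor polynomials at $\theta$, and call the result $\Pi(s)$. Then

$$|f(\Theta_0(s))-\Pi(s)|\le C\big(d^{\lambda-1}E+d^{\lambda-4}|s-\theta|^4\big).\tag{6.8}$$

This holds for all real $s$. Indeed, for $|s-\theta|>d/2$ both $|\Pi(s)-v_j|$ and, by (2.2), $|f(\Theta_0(s))-v_j|$ are at most $Cd^{\lambda-4}|s-\theta|^4$.

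Since $\chi=1$ near $0$ and near $2\pi$, we have $V_N*\Pi=\Pi$. Integrating (6.8) against $|V_N(\theta-s)|$ and $|V_N'(\theta-s)|$, we find

$$Z(\theta)-f(\Theta_0(\theta))=O(d^{\lambda-1}E),\qquad Z'(\theta)-\Pi'(\theta)=O(Nd^{\lambda-1}E).$$

The formulas for $a_0$ and $a_1$ show that $\Pi'(\theta)=f'(\theta)+O(d^{\lambda-1}(Nd)^{-2})$. Moreover $NE=O((Nd)^{-2})$, and (6.3) gives $E\le C(Nd)^{-1}\operatorname{Im}\Theta_0(\theta)$.

The function $f$ is univalent in the disk with center $\Theta_0(\theta)$ and radius $\operatorname{Im}\Theta_0(\theta)$. If $X_0$ is large, Koebe's quarter theorem, applied in a smaller concentric disk, gives a solution of $Z(\theta)=f(\Theta(\theta))$ with

$$|\Theta-\Theta_0|\le\frac C{Nd}\operatorname{Im}\Theta_0,\qquad \Theta'=\frac{Z'}{f'(\Theta)}=1+O\big((Nd)^{-2}\big).\tag{6.9}$$

*Step 3: conclusion.* A solution of $f(\Theta)=Z$ in $H$ is unique modulo $2\pi$. So Steps 1 and 2 define a single smooth function $\Theta$, with $\Theta-\theta$ periodic and $|\Theta-\theta|\le C_0/N$. Use (6.6) for $Nd\le X$ and (6.9) for $Nd\ge X$. Letting first $k$ and then $X$ tend to infinity proves the assertion on $\operatorname{Im}\Theta$.

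Suppose that $\Theta(\theta)=\Theta(\theta')$. Then $|\theta-\theta'|\le2C_0/N$, and there are two cases. If $Nd\ge X_0$ on the whole interval between these points, then $\operatorname{Re}\Theta'>0$ there by (6.9). Otherwise the interval lies within $(X_0+2C_0)/N$ of a corner, where $\Theta$ is injective for large $k$ by (6.6) and Lemma 5(d). In both cases $\theta=\theta'$. $\square$

**Proof of Theorem 1.** By Lemma 7, $e^{i\Theta}$ traces a Jordan curve in $D$ which winds once around $0$. Its image under $\Psi$ is $g(\partial D)$. This is a negatively oriented Jordan curve with $U$ in its interior. Since $g$ has exactly one pole in $D$, the argument principle shows that $g$ maps $D$ univalently onto the exterior of this curve.

Thus $g(\phi)=\Psi(\phi e^{-h(\phi)})$, where $h$ is holomorphic on $\overline D$ and $h(e^{i\theta})=-i(\Theta(\theta)-\theta)=O(1/N)$. By Rouché's theorem there are points $r_k\to\kappa$ with $r_ke^{-h(r_k)}=\kappa$, that is, $g(r_k)=1$. The function

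$$\tilde p(\phi):=g(r_k\phi)$$

defines a $k$-step method. It is univalent and omits $U$ in $D_{1/|r_k|}$, so $\kappa_k^E(U)\le|r_k|$. By Poisson's formula, Lemma 7 and (6.4),

$$N^2\log\frac{|r_k|}\kappa=\frac{N^2}{2\pi}\int_0^{2\pi}\frac{1-|r_k|^2}{|e^{i\theta}-r_k|^2}\operatorname{Im}\Theta(\theta)\,d\theta\ \longrightarrow\ \delta+\frac12\sum_jM_j\frac{1-\kappa^2}{|\phi_j-\kappa|^2}.$$

Recall that $k=(2\pi+3\delta)N$ and $M_j\le M(\lambda_j)+\delta$. Letting $\delta\to0$, we obtain

$$\limsup_{k\to\infty} k^2\log(\kappa_k^E(U)/\kappa)\le\Lambda(U).$$

Together with Lemma 6 and $\kappa_k\le\kappa_k^E$, this proves both limits.

If $U$ is symmetric about the real axis, then $f(-\bar\theta)=\overline{f(\theta)}$, and the points $\phi_j$ can be chosen symmetrically. Use the same function from Lemma 5 at conjugate points. Then $\Theta_0(-\bar\theta)=-\overline{\Theta_0(\theta)}$, so $g$ has real coefficients. By univalence $r_k$ is real, and hence so are the parameters. $\square$

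## §7. Examples

We first record what Theorem 1 says about storage.

**Corollary 8.** *Let $U$ be piecewise analytic.*

(a) *$\kappa_k(U)-\kappa(U)=o(k^{-2})$ if and only if every $\lambda_j$ is $1$ or $2$.*

(b) *In all other cases, the least $k$ with $\kappa_k(U)\le(1+\varepsilon)\kappa(U)$ is asymptotic to $\sqrt{\Lambda(U)/\varepsilon}$ as $\varepsilon\to0$.*

(c) *If $U$ is convex, then $\Lambda(U)\le\dfrac{\pi^2}3\cdot\dfrac{1+\kappa}{1-\kappa}$.*

**Proof.** The function $\gamma$ is positive except at $1$ and $2$, and $\kappa_k(U)$ is nonincreasing in $k$. This gives (a) and (b). For convex $U$ we have $\lambda_j\ge1$ and $\sum_j(\lambda_j-1)\le2$. Since $\gamma(\lambda)\le\pi^2(\lambda-1)/6$ on $[1,2]$, (c) follows. $\square$

**Example 1.** Let $U_v=[-v,v]\cup[-iv,iv]$, $0<v<1$, be the cross of [10, Example 4]. Here

$$\Psi(\phi)=\frac v\phi\sqrt{\frac{1+\phi^4}2},\qquad \kappa^2=\frac{v^2}{1+\sqrt{1-v^4}}.$$

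The four tips have $\lambda=2$ and contribute nothing. The four corners at the origin have $\lambda=\frac12$ and $\phi_j^4=-1$. Their Poisson weights add up to $4(1-\kappa^4)/(1+\kappa^4)=4\sqrt{1-v^4}$. Hence

$$\kappa_k(U_v)=\frac v{\sqrt{1+\sqrt{1-v^4}}}\Big(1+\frac{\pi^2\sqrt{1-v^4}}{4k^2}+o(k^{-2})\Big).$$

The leading loss thus comes entirely from the center of the cross, although that is where the basic iteration converges fastest.

**Example 2.** Let $R_v=\{|\operatorname{Re}z|\le v,\ |\operatorname{Im}z|\le1\}$, $0<v<1$, be the rectangle of [10, Example 5]. All four corners have $\lambda=\frac32$. By symmetry, their Schwarz–Christoffel preimages are $\pm e^{\pm i\vartheta}$ for some $\vartheta\in(0,\pi/2)$. With $\kappa=\kappa(R_v)$ we obtain

$$\kappa_k(R_v)=\kappa\Big(1+\frac{\pi^2}{12k^2}\cdot\frac{1-\kappa^4}{1-2\kappa^2\cos2\vartheta+\kappa^4}+o(k^{-2})\Big).$$

**Example 3.** Let $U\not\ni1$ be a convex polygon with nonempty interior, so that $1<\lambda_j<2$ at its vertices. Write $\Psi=\sum_{n\ge-1}b_n\phi^n$, and let $\Psi_k$ be the sum of the terms with $n<k$. The equation $\Psi_k(r_k)=1$ has a solution exponentially close to $\kappa$. The truncated method is $\tilde p_k(\phi)=\Psi_k(r_k\phi)$. We claim that

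$$\rho(U,p_k)\ge\kappa\,(1+c/k)\quad\text{for large }k.\tag{7.1}$$

By the Schwarz–Christoffel formula, $\Psi-v_j$ equals $(1-\phi/\phi_j)^{\lambda_j}$ times a function holomorphic near $\phi_j$, with value $a_j\ne0$ there. Darboux's method gives

$$b_n=\sum_j\frac{a_j\phi_j^{-n}n^{-\lambda_j-1}}{\Gamma(-\lambda_j)}+O(n^{-3}).$$

Put $\lambda=\lambda_1$, and evaluate the tail $\Psi-\Psi_k$ at $\phi_1e^{-s/k}$ with $\operatorname{Re}s>0$. The remainder contributes $O(k^{-2})$. By partial summation, so do the terms with $j\ne1$. The term with $j=1$ is a Riemann sum. Hence, locally uniformly in $s$,

$$a_1^{-1}k^\lambda\big(\Psi_k(\phi_1e^{-s/k})-v_1\big)\to s^\lambda-\frac1{\Gamma(-\lambda)}\int_1^\infty t^{-\lambda-1}e^{-st}\,dt.$$

Since $\Gamma(-\lambda)>0$, the limit is negative for small $s>0$ and positive for large $s$. It therefore has a zero $s_0>0$. By Hurwitz's theorem, $\Psi_k$ takes the value $v_1\in U$ at a point of modulus $e^{-(s_0+o(1))/k}$. This proves (7.1).

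Along the sequence of truncations, a relative loss of at most $\varepsilon$ thus needs at least $c/\varepsilon$ steps. By Corollary 8, about $\sqrt{\Lambda(U)/\varepsilon}$ steps are necessary and sufficient when the parameters are chosen well.

## References

1. Andrievskii, V.V., Ruscheweyh, S.: Maximal polynomial subordination to univalent functions in the unit disk. Constr. Approx. **10**, 131–144 (1994)
2. Córdova, A.Y., Ruscheweyh, S.: On maximal ranges of polynomial spaces in the unit disk. Constr. Approx. **5**, 309–327 (1989)
3. Cowal, P., Marshall, N.F., Pollock, S.: Random walks, Faber polynomials and accelerated power methods. arXiv:2510.24608 (2025)
4. Eiermann, M., Niethammer, W., Varga, R.S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. **47**, 505–533 (1985)
5. Fejér, L.: Über trigonometrische Polynome. J. Reine Angew. Math. **146**, 53–82 (1916)
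6. Gutknecht, M.H.: Stationary and almost stationary iterative $(k,l)$-step methods for linear and nonlinear systems of equations. Numer. Math. **56**, 179–213 (1989)
7. Lehman, R.S.: Development of the mapping function at an analytic corner. Pacific J. Math. **7**, 1437–1449 (1957)
8. Manteuffel, T.A.: The Tchebychev iteration for nonsymmetric linear systems. Numer. Math. **28**, 307–327 (1977)
9. Manteuffel, T.A., Starke, G., Varga, R.S.: Adaptive $k$-step iterative methods for nonsymmetric systems of linear equations. Electron. Trans. Numer. Anal. **3**, 50–65 (1995)
10. Niethammer, W., Varga, R.S.: The analysis of $k$-step iterative methods for linear systems from summability theory. Numer. Math. **41**, 177–206 (1983)
11. Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.): NIST Handbook of Mathematical Functions. Cambridge: Cambridge University Press 2010
12. Vaaler, J.D.: Some extremal functions in Fourier analysis. Bull. Amer. Math. Soc. **12**, 183–216 (1985)
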